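# Lower Bounds for the Conditional Logic of AGM Belief Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonanno characterized AGM belief contraction by frames that combine a belief relation with a Stalnaker–Lewis selection function. We ask how far this characterization extends to *belief sentences*, the Boolean combinations of beliefs about facts and non-nested conditionals. Taking the logic of belief and Lewis's conditional as given, we axiomatize the valid belief sentences by Vacuity and an infinite hierarchy of strengthenings of Conjunctive inclusion. For $n\ge2$ atoms, exactly $2^n-1$ levels are needed. With the usual rules of inference, no set of schemes in a bounded number of variables is sound and complete, even if the schemes may be nested. Satisfiability is EXPTIME-complete. Hardness already arises for statements about an expansion followed by a contraction that uses the same selection function. In that fragment, a valid sentence with $O(n^2)$ symbols can require $2^n-1$ instances of the axioms.

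## 1 Introduction

A contraction function records which factual beliefs an agent would keep if she had to give one up. Her beliefs about conditionals can say more. For instance, a mechanic who believes that a battery is charged may also believe that, depending on wiring she has not inspected, either a warning light would be on if the battery were flat, or it would be off. No statement about a single contraction distinguishes her from a mechanic who regards the light as a matter of chance.

Bonanno [3] derives contraction from beliefs about conditionals: $\psi$ survives the removal of $\phi$ when the agent believes both $\psi$ and the conditional $\lnot\phi>\psi$. To the semantics of Stalnaker and Lewis [16, 13] he adds two conditions of *doxastic priority*, and he obtains the AGM postulates [1]. He observes that this uses only a fragment of his modal language and leaves the larger language for future research.

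We determine what his frames imply about the agent's beliefs in that language, and we find three limits to extending the characterization. First, the AGM postulates must be supplemented by an infinite hierarchy of schemes, which no finite list can replace. Second, satisfiability, which is in NP for statements about single contractions, becomes EXPTIME-complete. Third, even in a fragment where the AGM postulates still suffice, a sentence of quadratic size in $n$ can require $2^n-1$ applications of them. The first limit depends on the exact form of Bonanno's second priority condition. The EXPTIME lower bound already follows from either one of two AGM postulates.

## 2 Contraction frames and belief sentences

Let $\Phi_0$ be the set of Boolean formulas over a countably infinite set of atoms, with a constant $\top$. Let $\Phi_1$ consist of the Boolean combinations of members of $\Phi_0$ and conditionals $\phi>\psi$ with $\phi,\psi\in\Phi_0$. A *belief sentence* is a Boolean combination of formulas $\mathbb B\alpha$ with $\alpha\in\Phi_1$. These are the formulas of [3] in which every atom and every conditional lies in the scope of $\mathbb B$. Their truth at the actual state $s_@$ depends on the belief relation $\mathcal B$ only through the set $B=\mathcal B(s_@)$, which we take as primitive.

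**Definition 1.** A *Lewis frame* is a triple $\langle S,B,f\rangle$, where $\varnothing\ne B\subseteq S$ and $f(s,E)$ is defined for $s\in B$ and $\varnothing\ne E\subseteq S$, such that:

- (L1) $\varnothing\ne f(s,E)\subseteq E$.
- (L2) If $s\in E$, then $s\in f(s,E)$.
- (L3) If $G\subseteq E$ and $f(s,E)\cap G\ne\varnothing$, then $f(s,G)=f(s,E)\cap G$.

It is a *contraction frame* if it also satisfies:

- (DP1) If $B\cap E\ne\varnothing$, then $f(s,E)\subseteq B$.
- (DP2) If $G\subseteq E$ and $f(u,E)\cap G\ne\varnothing$ for some $u\in B$, then for every $s\in B$ there is a $t\in B$ with $f(s,G)\subseteq f(t,E)$.

A frame is *single-valued* if every $f(s,E)$ is a singleton.

Contraction frames are the frames of [3, Definition 2]. Conditions (L1), (L2) and (DP1) are its clauses 4(a)–(c), and (L3) combines 4(d) with 4(e.1). Given these, (DP2) is equivalent to 4(e.2), with $G=E\cap F$. Indeed, $f(s,G)\subseteq f(t,E)$ holds exactly when $f(t,E)$ meets $G$ and $f(s,G)\subseteq f(t,G)$, and $t=s$ works whenever $f(s,E)$ meets $G$.

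A *model* is a frame with a valuation, and $\Vert\phi\Vert$ is the truth set of $\phi$. A state $s\in B$ satisfies $\phi>\psi$ if $\Vert\phi\Vert=\varnothing$ or $f(s,\Vert\phi\Vert)\subseteq\Vert\psi\Vert$. The model satisfies $\mathbb B\alpha$ if every $s\in B$ satisfies $\alpha$. Without qualification, *valid* and *satisfiable* refer to contraction models.

Following [3], we write $\psi\in K$ for $\mathbb B\psi$ and
$$\psi\in K\div\phi\quad\text{for}\quad \mathbb B\psi\wedge\mathbb B(\lnot\phi>\psi).\tag{1}$$
Expansion by $\beta$ replaces $B$ with $B\cap\Vert\beta\Vert$. Applying (1) to this set, with the same selection function, leads us to write
$$\psi\in(K+\beta)\div\phi\quad\text{for}\quad \mathbb B(\beta\to\psi)\wedge\mathbb B\big(\beta\to(\lnot\phi>\psi)\big).\tag{2}$$
Doxastic priority is required only of the initial set $B$. A belief sentence is *simple* if it is a Boolean combination of formulas $\mathbb B\psi$ and $\mathbb B(\beta\to(\phi>\psi))$ with $\beta,\phi,\psi\in\Phi_0$. This covers (2) and, up to equivalence, (1).

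## 3 Limits to extending the characterization

Consider the following schemes, where $k\ge1$ and the letters range over $\Phi_0$:
$$\big(\lnot\mathbb B\lnot\phi\wedge\mathbb B\chi\big)\to\mathbb B(\phi>\chi),\tag{Vac}$$
$$\Big(\lnot\mathbb B(\phi>\lnot\psi)\wedge\mathbb B\bigvee_{i=1}^k(\phi>\chi_i)\Big)\to\mathbb B\bigvee_{i=1}^k\big((\phi\wedge\psi)>\chi_i\big).\tag{$C_k$}$$
We call the two conjuncts on the left the first and second *premise*.

The scheme (Vac) is the AGM postulate of Vacuity for contraction by $\lnot\phi$. By (L1) and (L2), $\mathbb B(\phi>\chi)$ is equivalent to $(\phi\to\chi)\in K\div\lnot\phi$. Hence $(C_1)$ is Conjunctive inclusion, applied to $\lnot\phi$ written as $\lnot(\phi\wedge\psi)\wedge\lnot\phi$. The scheme $(C_k)$ extends this postulate to an agent who believes that one of $k$ conditionals is true, without necessarily believing any particular one. By repeating disjuncts, $(C_k)$ yields $(C_j)$ for $j\le k$.

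A sentence is *derivable* from some schemes if it holds in every Lewis model that satisfies a certain finite set of their instances. Thus all reasoning that is sound in Lewis models is free of charge, and our lower bounds do not depend on how that reasoning is formalized. All proofs are in the Appendix.

**Proposition 1.**

- (A) *A belief sentence is valid if and only if it is derivable from* (Vac) *and the schemes $(C_k)$, $k\ge1$.*
- (B) *Every valid simple sentence is derivable from* (Vac) *and $(C_1)$.*
- (C) *Let $n\ge2$. All valid belief sentences with at most $n$ atoms are derivable from* (Vac) *and $(C_k)$ if and only if $k\ge2^n-1$.*

One might hope to replace the hierarchy by better axioms, perhaps nested ones. In a frame with $B=S$, the truth clauses make sense for arbitrary nesting of $>$ and $\mathbb B$, with belief relation $S\times S$. Call such a frame *universal*. It *validates* a formula if the formula is true at all states under all valuations. We ask of a sound axiom only that every universal contraction frame validate it.

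**Proposition 2.** *For every $n\ge1$ there is a finite universal Lewis frame that*

- (A) *validates every formula with at most $n$ atoms, nested or not, that is validated by all universal contraction frames, and*
- (B) *fails to validate some valid belief sentence with at most $n+1$ atoms.*

Substitution, modus ponens, necessitation and the usual rules for conditionals preserve validity in this frame. Hence no calculus with these rules and with sound schemes in a bounded number of variables proves all valid belief sentences. In particular, finitely many schemes never suffice.

We turn to complexity. Call a class of Lewis frames *rich* if it contains all finite single-valued contraction frames. Recall that $K$ is *complete* if it contains $\psi$ or $\lnot\psi$ for every $\psi\in\Phi_0$.

**Proposition 3.**

- (A) *Satisfiability of belief sentences is EXPTIME-complete. A satisfiable sentence of length $N$ has a contraction model with $2^{O(N^2)}$ states.*
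- (B) *In every rich class that validates* (Vac)*, satisfiability is EXPTIME-hard for conjunctions of statements of the forms $\psi\in K$, $\psi\notin K$ and $\psi\in(K+\beta)\div\phi$.*
- (C) *In every rich class that validates $(C_1)$, satisfiability of belief sentences is EXPTIME-hard. It remains so if only models with complete $K$ are admitted.*

**Remark 1.** By contrast, satisfiability of belief sentences in Lewis models is in NP. So is satisfiability in contraction models of Boolean combinations of statements $\psi\in K$ and $\psi\in K\div\phi$. These are variants of known facts [8, 12].

The last result counts instances of the axioms, however long each instance may be.

**Proposition 4.** *For every $n\ge1$ there are simple sentences $\sigma_n$ and $\tau_n$ with $O(n^2)$ symbols such that*

- (A) *$\sigma_n$ is valid, and every derivation of it from* (Vac) *and the schemes $(C_k)$ uses at least $2^n-1$ instances;*
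- (B) *$\tau_n$ is satisfiable, and every contraction model of it has $|B|\ge2^n$.*

## 4 Related literature

Bonanno has extended his approach to update and revision [4], and has matched the AGM revision postulates with modal axioms by way of frame properties [5]. To our knowledge, neither an axiomatization nor the complexity of the logic of the frames in [3] has been given before. When all states in $B$ share one ordering, one is in the setting of the ranked models of Lehmann and Magidor [12], and $(C_1)$ is their Rational Monotonicity. Gärdenfors's triviality theorem [9] requires the postulates at a family of belief sets closed under expansion. Our results require them at only one.

The closest complexity results are those of Friedman and Halpern [8]. They show that satisfiability in conditional logics with bounded nesting is in general NP-complete, but is EXPTIME-complete when all worlds agree on which worlds are possible. Proposition 3(B) has a similar source: Vacuity lets $\mathbb B$ act as a global modality, so that one can simulate alternating machines in the manner of Fischer and Ladner [7]. Proposition 3(C) works differently, since the selected states that encode the computation lie outside $B$ and no conditional is evaluated at them. There Conjunctive inclusion plays the part of the inclusion atoms of Hella, Kuusisto, Meier and Vollmer [10]. Our upper bound uses Pratt's elimination method [15]. The additional difficulty is (DP2), which relates the orderings of different states and quantifies over all events.

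The strategy behind Proposition 2, a frame whose defect cannot be detected with few variables, is familiar from work on Medvedev's logic [14]. Hrubeš [11] proved lower bounds on the number of instances of modal axioms in proofs, for other logics and by other methods.

## 5 Conclusion

We have distinguished three languages for the frames of [3].

1. For statements about single contractions, the AGM postulates suffice and satisfiability is in NP.
2. For simple sentences, which describe an expansion followed by a contraction, the postulates still suffice, but satisfiability is EXPTIME-complete.
3. For all belief sentences, satisfiability remains EXPTIME-complete and no finite list of schemes suffices.

The infinite hierarchy comes from the demand in (DP2) for a single witness $t$. If its conclusion is weakened to $f(s,G)\subseteq\bigcup_{t\in B}f(t,E)$, the proofs of Lemmas 1 and 2 below, applied to one selected element at a time, show that (Vac) and $(C_1)$ axiomatize the resulting class. By Proposition 3, this weakening leaves satisfiability EXPTIME-hard.

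## A Appendix

We use two published theorems.

- (Arrow [2]) Let $X$ be finite and let $c$ assign a nonempty subset $c(E)\subseteq E$ to every nonempty $E\subseteq X$. Suppose that $c(G)=c(E)\cap G$ whenever $G\subseteq E$ and $c(E)\cap G\ne\varnothing$. Then $c$ selects the minimal elements of a total preorder on $X$.
- (Chandra, Kozen and Stockmeyer [6]) EXPTIME equals alternating polynomial space.

By a *class* of a total preorder we mean an indifference class. The *first* class consists of the minimal elements.

Fix a finite nonempty set $A$ of atoms. A *profile* $(X,P)$ consists of a set $X$ of truth assignments to $A$ and a nonempty set $P$ of pairs $s=(x_s,\preceq_s)$. Here $\preceq_s$ is a total preorder on $X$ and $x_s$ belongs to its first class. Write $\min_sE$ for the set of $\preceq_s$-minimal elements of $E$, and put
$$X_0=\{x_s:s\in P\},\qquad \mu(E)=\bigcup_{s\in P}\min\nolimits_sE,\qquad[\phi]=\{x\in X:x\models\phi\}.$$
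A member $s$ satisfies a Boolean formula if $x_s$ does, and satisfies $\phi>\psi$ if $\min_s[\phi]\subseteq[\psi]$. The profile satisfies $\mathbb B\alpha$ if all members satisfy $\alpha$. It is *regular* if:

- (R1) $\mu(X)=X_0$.
- (R2) If $G\subseteq E\subseteq X$ and $\mu(E)\cap G\ne\varnothing$, then for every $s\in P$ there is a $t\in P$ with $\min_sG\subseteq\min_tE$.

A model and a profile are *equivalent* if they satisfy the same belief sentences over $A$.

**Lemma 1.** *(i) Every Lewis model is equivalent to a profile. (ii) Every profile is equivalent to a Lewis model with at most $|P|+|X|$ states, which is a contraction model if the profile is regular.*

*Proof.* (i) Let $\pi$ send each state to its assignment, and let $X=\pi(S)$. For $s\in B$ and $\varnothing\ne E\subseteq X$ put $c_s(E)=\pi(f(s,\pi^{-1}E))$. By (L1) and (L3), $c_s$ meets the hypothesis of Arrow's theorem, which gives a preorder $\preceq_s$. By (L2), $\pi(s)$ is minimal. The pair $(\pi(s),\preceq_s)$ satisfies the same $\Phi_1$-formulas over $A$ as $s$. Let $P$ be the set of these pairs.

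(ii) Let $B=P$, and let $S$ be the disjoint union of $P$ and $X\setminus X_0$. Define a surjection $\pi:S\to X$ by $\pi(s)=x_s$ on $P$ and $\pi(x)=x$ elsewhere, and let it determine the valuation of $A$. Put
$$f(s,E)=E\cap\pi^{-1}\big(\min\nolimits_s\pi E\big).$$
This selects the minimal elements of a total preorder on $S$ in which $s$ is minimal, so (L1)–(L3) hold. Equivalence follows because $\pi(f(s,\Vert\phi\Vert))=\min_s[\phi]$ whenever $[\phi]\ne\varnothing$.

Suppose the profile is regular. If $E$ meets $B$, then $\pi E$ meets $X_0=\mu(X)$, so (R2) gives $\min_s\pi E\subseteq X_0$. Since $\pi^{-1}X_0=B$, (DP1) holds. If $f(u,E)$ meets $G\subseteq E$, then $\mu(\pi E)$ meets $\pi G$. Given $s$, (R2) supplies $t$ with $\min_s\pi G\subseteq\min_t\pi E$. Then $f(s,G)\subseteq f(t,E)$, which is (DP2). ∎

**Lemma 2.** *Suppose that a profile satisfies all instances over $A$ of* (Vac) *and $(C_k)$. Then* (R1) *holds. Moreover, if $G\subseteq E\subseteq X$ and $\mu(E)\cap G\ne\varnothing$, then for every $s\in P$ each subset of $\min_sG$ with at most $k$ elements is contained in some $\min_tE$. If $k\ge2^{|A|}-1$, the profile is regular.*

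*Proof.* Every subset of $X$ has the form $[\phi]$. Applying (Vac) with $\phi=\top$ and $[\chi]=X_0$ gives $\mu(X)\subseteq X_0$. The reverse inclusion holds by definition.

Let $y_1,\dots,y_k\in\min_sG$, with repetitions allowed. Apply $(C_k)$ with $[\phi]=E$, $[\psi]=G$ and $[\chi_i]=X\setminus\{y_i\}$. The first premise is true, and $s$ refutes the conclusion. So some $t$ refutes the second premise, which means that $\min_tE$ contains every $y_i$.

Finally, if $|\min_sG|>k\ge2^{|A|}-1$, then $G=E=X$, and (R2) holds with $t=s$. ∎

**Proof of Part (A) of Proposition 1.** The scheme (Vac) is valid by (DP1). For $(C_k)$, the first premise allows us to apply (DP2) to $E=\Vert\phi\Vert$ and $G=\Vert\phi\wedge\psi\Vert$. Given $s\in B$, take $t$ with $f(s,G)\subseteq f(t,E)$. By the second premise, $f(t,E)\subseteq\Vert\chi_i\Vert$ for some $i$. Hence $s$ satisfies $(\phi\wedge\psi)>\chi_i$.

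Conversely, let $\sigma$ be a valid sentence over $A$ and let $k\ge2^{|A|}-1$. Up to equivalence of the substituted formulas, (Vac) and $(C_k)$ have finitely many instances over $A$. By Lemmas 1 and 2, a Lewis model satisfying them agrees with some contraction model on all belief sentences over $A$. It therefore satisfies $\sigma$. ∎

This also proves the "if" direction of Part (C). It shows, moreover, that a belief sentence is satisfiable exactly when it holds in a regular profile.

**Proof of Part (B) of Proposition 1.** Take a Lewis model satisfying the instances over $A$ of (Vac) and $(C_1)$, and an equivalent profile. Replace each member $s$ by all pairs $(x_s,\preceq')$, where $\preceq'$ keeps the first class of $\preceq_s$ and refines every other class to a linear order. For each $E$, the minimal sets of these refinements have union $\min_sE$. Thus $X_0$, $\mu$ and the truth values of simple sentences are unchanged.

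The new profile satisfies (R1). To check (R2), let $\mu(E)$ meet $G\subseteq E$, and let $s'$ be a new member. If $G$ meets the first class of $s'$, then $\min_{s'}G\subseteq\min_{s'}E$. Otherwise $\min_{s'}G$ is a singleton. By Lemma 2 for the original profile it is contained in $\mu(E)$, hence in $\min_{t'}E$ for some new member $t'$.

So the new profile is regular and satisfies all valid simple sentences over $A$. The original model therefore satisfies them too. ∎

We now construct the frames for the lower bounds on axioms. Let $S$ be finite, and give each state a total preorder on $S$ in which it is minimal. Selecting minimal elements defines a universal Lewis frame. If $H\subseteq E$ is contained in the first class of $t$, then $H\subseteq f(t,E)$. Since (DP1) is automatic when $B=S$, we obtain:

> (∗) If every class of every state is contained in the first class of some state, the frame is a contraction frame.

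For $m\ge2$ let $T=\{a_1,\dots,a_m\}$ and $S=T\cup\{b_0,\dots,b_m\}$. The universal frame $\mathcal F_m$ is given by the table below. In each preorder the remaining states follow one at a time, in the order $b_0,\dots,b_m$.

| state | first class | second class |
|---|---|---|
| $a_j$ | $\{a_j\}$ | $T\setminus\{a_j\}$ |
| $b_j$, $j\ge1$ | $\{b_j\}\cup(T\setminus\{a_j\})$ | $\{a_j\}$ |
| $b_0$ | $\{b_0\}$ | $T$ |

Every class other than $T$ is contained in a first class, and so is every proper subset of $T$. The set $T$ itself is not.

**Lemma 3.** *The frame $\mathcal F_m$ validates* (Vac) *and $(C_k)$ for all $k<m$. If $m+1\le2^n$, it fails to validate an instance of $(C_m)$ with at most $n$ atoms.*

*Proof.* The scheme (Vac) holds because $B=S$. Let $k<m$ and suppose that $s$ refutes the conclusion of $(C_k)$. For each $i$ choose $y_i\in f(s,\Vert\phi\wedge\psi\Vert)\setminus\Vert\chi_i\Vert$. These states lie in one class and number fewer than $m$, so they lie in the first class of some $t$. They then belong to $f(t,\Vert\phi\Vert)$, and $t$ refutes the second premise.

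If $m+1\le2^n$, use $n$ atoms to give the $a_j$ distinct assignments and all the $b_j$ one further assignment. Take $\phi=\top$, $\Vert\psi\Vert=T$ and $\Vert\chi_j\Vert=S\setminus\{a_j\}$. The state $a_1$ witnesses the first premise of $(C_m)$. The second premise holds because no first class contains $T$. The conclusion fails because $f(b_0,T)=T$. ∎

**Proof of Part (C) of Proposition 1.** For the remaining direction, apply Lemma 3 with $m=2^n-1$. It gives a valid sentence with at most $n$ atoms that is not derivable from (Vac) and $(C_k)$ when $k<m$. ∎

**Proof of Proposition 2.** Take $\mathcal F_m$ with $m=2^n+1$. Since $m+1\le2^{n+1}$, Part (B) follows from Lemma 3.

For Part (A), fix a formula $\theta$ with at most $n$ atoms and a valuation. Two distinct states $a_i,a_j$ agree on the atoms of $\theta$. Obtain a frame $\mathcal F'$, with selection function $f'$, by merging the first two classes of $b_j$. By (∗), $\mathcal F'$ is a contraction frame.

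Call a set *balanced* if it contains both or neither of $a_i,a_j$. We show by induction that each subformula of $\theta$ has the same truth set in the two models, and that this set is balanced. The cases of atoms, Boolean connectives, $\mathbb B$ and conditionals with empty antecedent are immediate. Consider a conditional whose antecedent and consequent have balanced truth sets $E\ne\varnothing$ and $H$.

*Case 1:* $a_i,a_j\notin E$. Then $f'(s,E)=f(s,E)$ for all $s$, and $f(a_i,E)=f(a_j,E)$. Both claims follow.

*Case 2:* $a_i,a_j\in E$. The two selections from $E$ differ only at $b_j$, where $f'(b_j,E)=f(b_j,E)\cup\{a_j\}$. Since $a_i\in f(b_j,E)$ and $H$ is balanced, the truth value there is unchanged. The truth set is balanced because $f(a_i,E)=\{a_i\}$ and $f(a_j,E)=\{a_j\}$.

Thus, if $\mathcal F'$ validates $\theta$, then $\theta$ is true throughout $\mathcal F_m$ under the given valuation. ∎

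**Proof of the upper bounds in Part (A) of Proposition 3.** Let $\sigma$ have length $N$ and atoms in $A$, where $|A|\le N$. List its conditionals as $\phi_i>\psi_i$ for $2\le i\le q$, and put $\phi_1=\psi_1=\top$.

For a member $s$ of any profile, form a *witness set* $Z_s$ as follows. For each $i$ with $[\phi_i]\ne\varnothing$, choose one element of $\min_s[\phi_i]$, falsifying $\psi_i$ if possible. For $i=1$ choose $x_s$. Then $|Z_s|\le q$, and restricting $\preceq_s$ to any superset of $Z_s$ preserves the truth values of the listed conditionals.

A *guess* consists of truth values for the subformulas $\mathbb B\alpha$ that make $\sigma$ true, and of numbers $r_1,\dots,r_q\in\{0,\dots,q-1,\infty\}$ with $r_1=0$. It gives each assignment $x$ the *rank*
$$r(x)=\max\{r_i:x\models\phi_i\}.$$
A *sketch* is a triple $d=(x_d,Y_d,\preceq_d)$, where $Y_d$ is a set of at most $2q$ assignments of finite rank, $\preceq_d$ is a total preorder on $Y_d$, and $x_d$ is minimal. It must satisfy:

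- (S1) If $x,y\in Y_d$ and $r(x)<r(y)$, then $x\prec_dy$.
- (S2) If $r_i<\infty$, some member of $Y_d$ of rank $r_i$ satisfies $\phi_i$.
- (S3) If $\mathbb B\alpha$ is guessed true, then $d$ satisfies $\alpha$, with conditionals evaluated in $Y_d$.

By (S1) and (S2), each class of a sketch has a single rank, and $r(x_d)=0$. A class is *leading* if it comes first among the classes of its rank. A set $D$ of sketches is *closed* if, for every $d\in D$:

- each class of $d$ is contained in a leading class of some member of $D$;
- each element of $Y_d$ of rank $0$ equals $x_{d'}$ for some $d'\in D$.

The guess *succeeds* if some nonempty closed set contains, for each $\mathbb B\alpha$ guessed false, a sketch that falsifies $\alpha$. We claim that $\sigma$ is satisfiable if and only if some guess succeeds.

*From a successful guess to a regular profile.* Let $D$ witness success, and put $X=\bigcup_{d\in D}Y_d$. Extend each $\preceq_d$ to $X$ by ordering first by rank. Within a rank, place the members of $Y_d$ first, in their given preorder, and then the other assignments one at a time. The pairs $(x_d,\preceq_d)$ form a profile.

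If $r_i=\infty$, then $[\phi_i]$ is empty. Otherwise every element of $[\phi_i]$ has rank at least $r_i$, so by (S2) the extension leaves $\min_d[\phi_i]$ unchanged. Hence each $\mathbb B\alpha$ has its guessed value, and $\sigma$ holds.

Minimal elements of $X$ have rank $0$, so closure gives (R1). For (R2), suppose that $\mu(E)$ meets $G\subseteq E$. Then $E$ and $G$ have the same least rank $j$. For any $d\in D$, the set $\min_dG$ either lies in a class of the sketch $d$ or is a singleton taken from another sketch. In both cases it lies in a leading class $H$, of rank $j$, of some $d'\in D$. Then $\min_dG\subseteq H\cap E=\min_{d'}E$.

*From a regular profile to a successful guess.* Let $\sigma$ hold in a regular profile. For $G\subseteq E$ we always have $\mu(E)\cap G\subseteq\mu(G)$, and (R2) gives equality when the left side is nonempty. By Arrow's theorem, $\mu$ selects the minimal elements of a total preorder $\le$. Considering two-element sets shows that $x<y$ implies $x\prec_sy$ for every $s$.

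Let $L_0<\dots<L_h$ be the classes of $\le$ restricted to $\bigcup_i\mu([\phi_i])$. Then $h<q$, $L_0=X_0$, and every $Z_s$ lies in the union of these classes. Guess the actual truth values. Put $r_i=j$ if $\varnothing\ne\mu([\phi_i])\subseteq L_j$, and $r_i=\infty$ if $[\phi_i]=\varnothing$. Each $x\in L_j$ has rank $j$: it satisfies some $\phi_i$ with $r_i=j$, and every $\phi_i$ that it satisfies has $r_i\le j$.

For $s\in P$, $j\le h$ and a possibly empty $H\subseteq\min_sL_j$ with $|H|\le q$, let $d(s,H)$ be the restriction of $s$ to $Z_s\cup H$. This is a sketch, and it agrees with $s$ on the atoms and the listed conditionals. It remains to show that the set of all these sketches is closed.

The second closure condition holds because $L_0=X_0$. The first is trivial for leading classes. Let $J$ be a non-leading class of $d(s,H)$, of rank $j'$. Since $H$ lies in a leading class, $J\subseteq Z_s$, so $|J|\le q$. Also $\min_sJ=J$ and $\mu(L_{j'})=L_{j'}\supseteq J$. By (R2) there is a $t$ with $J\subseteq\min_tL_{j'}$. Then $J$ lies in a leading class of $d(t,J)$. This proves the claim.

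There are $2^{O(N^2)}$ guesses and sketches. A union of closed sets is closed, so each guess has a largest closed set. It is found by starting with all sketches and repeatedly deleting one that violates a closure condition. Hence success can be decided in time $2^{O(N^2)}$. Lemma 1(ii) gives the bound on the number of states. ∎

For the hardness results, define a *game* to consist of:

- a vector $c_0\in\{0,1\}^n$;
- a Boolean formula $\omega$ in atoms $p_1,\dots,p_n$;
- maps $g_1,g_2:\{0,1\}^n\times\{0,1\}\to\{0,1\}^n$, where bit $i$ of $g_\ell$ is given by a Boolean formula $\theta_{\ell,i}$ in $p_1,\dots,p_n$ and one more atom $e$.

A set $W\subseteq\{0,1\}^n$ is *safe* if it contains $c_0$, all its members satisfy $\omega$, and for each $c\in W$ there is a bit $e_c$ with $g_1(c,e_c),g_2(c,e_c)\in W$.

Deciding whether a safe set exists is EXPTIME-hard. To see this, take an alternating polynomial-space machine that halts on all branches and has two moves in each non-halting configuration. Encode configurations cell by cell, recording the control state in the scanned cell, and let $c_0$ be the initial configuration. Let $g_\ell(c,e)$ perform move $\ell$ at a universal configuration, perform move $e+1$ at an existential one, and leave a halting configuration unchanged. Each output bit depends only on $e$ and three adjacent cells. Let $\omega$ say that no cell records a rejecting state. If the machine accepts, the reachable configurations from which it accepts form a safe set. Conversely, the bits $e_c$ of a safe set give an existential strategy under which no branch rejects.

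Given a game, let $\iota$ be the conjunction of literals describing $c_0$. Let $\kappa_0,\kappa_1,\kappa_2$ be consistent, mutually exclusive and jointly exhaustive formulas in two new atoms, with indices read modulo $3$. Let $\Sigma$ be the conjunction of
$$\mathbb B\omega,\qquad\lnot\mathbb B\lnot(\kappa_j\wedge\iota),\qquad\mathbb B\big((\kappa_j\wedge\pm\theta_{\ell,i})\to(\kappa_{j+\ell}>\pm p_i)\big)\tag{A1}$$
over all $j\in\{0,1,2\}$, $\ell\in\{1,2\}$ and $1\le i\le n$. The sign $\pm$ indicates two formulas, one with both positions negated and one with neither. The *vector* of a state is its assignment to $p_1,\dots,p_n$.

**Lemma 4.** *(i) In a Lewis model of $\Sigma$ and all instances of* (Vac)*, the vectors of the states in $B$ form a safe set. (ii) If a safe set exists, then $\Sigma$ has a finite single-valued contraction model.*

*Proof.* (i) Let $W$ be the set of these vectors, and let the Boolean formula $\chi$ define it. By (A1), $W$ contains $c_0$, its members satisfy $\omega$, and every $\Vert\kappa_j\Vert$ meets $B$. So (Vac) gives $\mathbb B(\kappa_j>\chi)$ for every $j$.

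Given $c\in W$, take $s\in B$ with vector $c$. Let $e_c$ be its value of $e$, and suppose that it satisfies $\kappa_j$. By (A1), the states in the nonempty set $f(s,\Vert\kappa_{j+\ell}\Vert)$ have vector $g_\ell(c,e_c)$. They satisfy $\chi$, so this vector belongs to $W$.

(ii) Let $W$ be safe and put $S=B=\{0,1,2\}\times W$. The state $(j,c)$ satisfies $\kappa_j$, has vector $c$, and gives $e$ the value $e_c$. Assign to it any linear order on $S$ that begins
$$(j,c),\qquad\big(j+1,\,g_1(c,e_c)\big),\qquad\big(j+2,\,g_2(c,e_c)\big).\tag{A2}$$
This model satisfies (A1), and it is a contraction model by (∗). ∎

**Proof of Part (B) of Proposition 3.** By Lemma 4, $\Sigma$ is satisfiable in the given class exactly when a safe set exists. The first two kinds of conjunct in (A1) have the forms $\psi\in K$ and $\psi\notin K$. Since $\kappa_j$ excludes $\kappa_{j+\ell}$, the third is equivalent to
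$$(\kappa_{j+\ell}\to\pm p_i)\in\big(K+(\kappa_j\wedge\pm\theta_{\ell,i})\big)\div\lnot\kappa_{j+\ell}.$$
The reduction takes polynomial time. Applied to the class of contraction frames, it also completes the proof of Part (A). ∎

**Proof of Part (C) of Proposition 3.** Let $z$ be a new atom. Let $\Sigma^*$ be the conjunction of the following sentences, where $p$ ranges over the atoms of $\Sigma$ and the indices are as in (A1):
$$\mathbb B\big((z>p)\vee(z>\lnot p)\big),\qquad\mathbb B(z>\omega),\qquad\lnot\mathbb B\big(z>\lnot(\kappa_j\wedge\iota)\big),$$
$$\mathbb B\Big(\big(z>(\kappa_j\wedge\pm\theta_{\ell,i})\big)\to\big((z\wedge\kappa_{j+\ell})>\pm p_i\big)\Big).$$

Consider a Lewis model of $\Sigma^*$ and all instances of $(C_1)$. Each $\Vert z\wedge\kappa_j\Vert$ is nonempty. For each $s\in B$, the states in $f(s,\Vert z\Vert)$ share one assignment $v_s$ to the atoms of $\Sigma$. Let $W$ be the set of vectors of the $v_s$, and let $\chi$ define it. Then $W$ contains $c_0$, its members satisfy $\omega$, and $\mathbb B(z>\chi)$ holds.

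By $(C_1)$, we have $\mathbb B((z\wedge\kappa_j)>\chi)$ for every $j$. Suppose that $v_s$ satisfies $\kappa_j$, has vector $c$ and gives $e$ the value $e_c$. The states in $f(s,\Vert z\wedge\kappa_{j+\ell}\Vert)$ then have vector $g_\ell(c,e_c)$, which therefore belongs to $W$. So $W$ is safe.

Conversely, given a safe set, let $U$ be the state set of the model in Lemma 4(ii), and make $z$ true throughout $U$. For each $u\in U$ add a state $u^*$ at which all atoms are false, and let $B=\{u^*:u\in U\}$. The linear order of $u^*$ lists $u^*$, then the rest of $B$, and then $U$ in the order assigned to $u$. This model satisfies $\Sigma^*$ and (DP1), and its belief set $K$ is complete.

For (DP2), suppose that some selection from $E$ meets $G\subseteq E$, and let $f(s,G)=\{y\}$. If $y\in B$, take $t=y$. Otherwise $G$ is disjoint from $B$. By (DP1), $E$ is then disjoint from $B$ as well, and $t=y^*$ works. ∎

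**Proof of Proposition 4.** Identify vectors with the numbers $0,\dots,2^n-1$. Let $c_0=0$, and let both $g_1$ and $g_2$ add $1$ modulo $2^n$. Each $\theta_{\ell,i}$ has $O(n)$ symbols, so $\Sigma$ has $O(n^2)$.

Let $\tau_n$ be $\Sigma$ with $\omega=\top$. The only safe set is the set of all vectors, so Part (B) follows from Lemma 4.

Let $\sigma_n$ be $\lnot\Sigma$, where $\omega$ says that the vector is not $2^n-1$. There is no safe set, so $\sigma_n$ is valid. To bound its derivations, take the model of $\tau_n$ from Lemma 4(ii). Fix a background linear order on its states in which smaller vectors come first, and use it to complete each order (A2).

For $0\le h\le2^n-1$, let $M_h$ be the Lewis model obtained by keeping $S$ and replacing $B$ with
$$B_h=\{0,1,2\}\times\{0,\dots,h\}.$$
Let $h\le2^n-2$. Then $M_h$ falsifies $\sigma_n$. Moreover, for $s\in B_h$, the set $B_{h+1}$ is an initial segment of the order of $s$, and outside $B_{h+1}$ that order is the background order.

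We claim that if an instance of (Vac) or $(C_k)$ fails in such an $M_h$, then its second premise is false in $M_{h+1}$.

*Case 1: an instance of* (Vac). The set $\Vert\phi\Vert$ meets $B_h$, and some $s\in B_h$ selects from it a state $y$ that falsifies $\chi$. Since $B_{h+1}$ is an initial segment, $y\in B_{h+1}$. Thus $\mathbb B\chi$ is false in $M_{h+1}$.

*Case 2: an instance of* $(C_k)$. Put $E=\Vert\phi\Vert$ and $G=\Vert\phi\wedge\psi\Vert$. There are $u,s\in B_h$ with $f(u,E)\subseteq G$ and $f(s,G)=\{y\}$, where $y$ falsifies every $\chi_i$. If $y\in B_{h+1}$, then $f(y,E)=\{y\}$, so $y$ refutes the second premise in $M_{h+1}$. Otherwise $G$ is disjoint from $B_{h+1}$, so $u$ and $s$ order $G$ alike. Then $f(u,E)=f(u,G)=\{y\}$, and $u$ refutes the second premise.

The second premise has the form $\mathbb B\alpha$, and the sets $B_h$ increase, so its value changes from true to false at most once. Each instance therefore fails in at most one of $M_0,\dots,M_{2^n-2}$. A derivation of $\sigma_n$ must exclude all $2^n-1$ of these models, so it uses at least $2^n-1$ instances. ∎

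**Proof of Remark 1.** Given a profile satisfying $\sigma$, keep one member and, for each false subformula $\mathbb B\alpha$, a member that falsifies $\alpha$. Restrict their preorders to the union $Y$ of their witness sets. The result is a profile of polynomial size that satisfies $\sigma$. With Lemma 1, this proves the first assertion.

For the second, start from a regular profile and replace every $\preceq_s$ by the preorder $\le$ that represents $\mu$. This preserves all statements $\psi\in K$ and $\psi\in K\div\phi$. Shrink the profile as before, and include a member for each minimal element of $Y$. The statements occurring in $\sigma$ keep their truth values. Any profile with one common preorder and a member for each minimal element is regular, so this is a certificate that can be checked in polynomial time. ∎
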